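# A Short Convergence Proof for the Inertial Dynamic Subgradient Algorithm over Common Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khonchaliew, Nimana and Petrot proved that their inertial dynamic subgradient algorithm converges strongly to the solution of an equilibrium problem over the common fixed points of finitely many quasi-nonexpansive mappings in a real Hilbert space. They assume a strongly monotone bifunction with Lipschitz diagonal subdifferential, demiclosedness, regular weights, and conditions on the scalar parameters. We give a short, self-contained proof under the same assumptions. A penalty inequality, which does not involve the iterates, reduces convergence to one linear recursion. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no division into cases, and no auxiliary lemma on real sequences.

**Keywords.** Equilibrium problems, Quasi-nonexpansive mapping, Inertial method, Hybrid steepest descent method, Penalty inequality.

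**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C33.

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\times H\to\mathbb R$ be a bifunction, and let $T_1,\dots,T_M:H\to H$ have fixed point sets $F(T_1),\dots,F(T_M)$. We consider the following equilibrium problem, in the sense of Blum and Oettli [6]:

$$\text{Find } q\in C:=\bigcap_{j=1}^M F(T_j)\quad\text{such that}\quad f(q,p)\ge0,\quad\forall p\in C. \tag{1.1}$$

Khonchaliew, Nimana and Petrot [11] introduced the inertial dynamic subgradient algorithm (IDSA) to solve (1.1) without projecting onto $C$. Their main result [11, Theorem 3.4] is its strong convergence for strongly monotone $f$ and quasi-nonexpansive $T_j$, under the conditions recalled in Section 3. Under those conditions, the IDSA is an inertial version of the hybrid steepest descent method. That method was studied for quasi-nonexpansive mappings by Yamada and Ogura [16], Cegielski and Zalas [7], and Aoyama and Kohsaka [2], among others.

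The usual difficulty is that $\|x_k-q\|$ need not decrease along the iterates $x_k$. The proof in [11] first bounds the iterates and then separates two cases, according to whether this distance is eventually nonincreasing. In each case it shows that the residuals and successive differences vanish, along the whole sequence or along selected indices, and it examines weak cluster points. One case ends with a recursion lemma of Xu's type [15], and the other relies on a lemma of Maingé [13].

The lemmas of Saejung and Yotkaew [14] and of He and Yang [10] shorten such proofs by moving the two cases into a statement about real sequences. Boundedness and the subsequence analysis must still be supplied. Aoyama [1] obtains short proofs for related Halpern iterations by reduction to earlier strong convergence theorems. Recently, Barros, Behling, Guigues and Santos [5] treated Halpern iterations in $\mathbb R^n$ using another scalar lemma with a subsequence hypothesis.

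Our proof instead uses weak compactness once, before the iterates are considered. Lemma 3.2 shows that infeasibility spoils the strong monotonicity estimate at $q$ by at most an arbitrarily small constant plus a multiple of the squared fixed point residual. In the algorithm, this loss is multiplied by a vanishing step size. The fixed point step gains a fixed multiple of the same squared residual, so it eventually absorbs the residual part of the loss.

This idea has several precedents.

- The form of Lemma 3.2 and its proof by contradiction follow the familiar pattern of Ehrling's lemma [8].
- The principle that bounded approximate fixed points approximately satisfy the limiting variational inequality is used in proof mining by Kohlenbach [12] and by Ferreira, Leuştean and Pinto [9].
- Absorbing a normal cone term into a penalty is central to the schemes of Attouch, Czarnecki and Peypouquet [3], where a summability hypothesis controls the remainder; see also [4].

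Our contribution is the global inequality (3.3), which needs no additional hypothesis, and its use in place of the asymptotic analysis of the iterates. We are not aware of an earlier proof of the theorem along these lines.

Section 2 fixes the terminology. Section 3 states the algorithm, proves the theorem, and compares the proof with the earlier ones. Section 4 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $I$ for the identity on $H$.

**Definition 2.1.** For $\delta>0$, the bifunction $f$ is *$\delta$-strongly monotone* if $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for all $x,y\in H$. Its *diagonal subdifferential* is

$$\partial_2f(x,x)=\{v\in H: f(x,y)-f(x,x)\ge\langle v,y-x\rangle\ \text{ for all }y\in H\}.$$

**Definition 2.2.** A mapping $T:H\to H$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$. The mapping $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup p$ and $u_n-Tu_n\to0$ imply $p\in F(T)$.

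We measure infeasibility by the residual

$$r(x):=\max_{1\le j\le M}\|T_jx-x\|.$$

**Definition 2.3.** A *dynamic weight function* is a map $\Psi=(\sigma_1,\dots,\sigma_M):H\to[0,1]^M$ with $\sum_j\sigma_j(x)=1$ for all $x$. For $\lambda>0$, it is *$\lambda$-regular* with respect to $\{T_j\}$ if every $x\in H$ admits an index $i$ with $\sigma_i(x)\|T_ix-x\|^2\ge\lambda r(x)^2$.

We use only the following textbook facts, together with Banach's contraction principle. Bounded sequences in $H$ have weakly convergent subsequences. The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,p-P_Dx\rangle\le0$ for all $p\in D$. Finally, for $a,b\in H$ and $\alpha\in[0,1]$,

$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{2.1}$$

## 3. Main Results

The assumptions and the algorithm are those of [11].

- **(A1)** $f$ is $\delta$-strongly monotone and vanishes on the diagonal.
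- **(A2)** Every $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $H$.
- **(A3)** The diagonal subdifferential is bounded on bounded sets, and there is $L>0$ such that $\|u-v\|\le L\|x-y\|$ whenever $u\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.
- **(A4)** Every $T_j$ is quasi-nonexpansive, every $I-T_j$ is demiclosed at zero, and $C\ne\emptyset$.
- **(A5)** $\Psi$ is a dynamic weight function that is $\lambda$-regular with respect to $\{T_j\}$.

---

**Algorithm 1** (IDSA [11])

**Initialization.** Take $x_0,x_1\in H$, $\tau\in[0,1)$, $\mu\in(0,2\delta/L^2)$, and sequences $\alpha_k,\beta_k\in(0,1)$ and $\varepsilon_k\ge0$ with

$$0<\inf_k\alpha_k\le\sup_k\alpha_k<1,\qquad\beta_k\to0,\qquad\sum_k\beta_k=\infty,\qquad\varepsilon_k/\beta_k\to0.$$

For $k=1,2,\dots$, perform the following steps.

**Step 1.** Select $\theta_k\in[0,\tau]$ with $\theta_k\|x_k-x_{k-1}\|\le\varepsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

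**Step 2.** Set $y_k=(1-\alpha_k)w_k+\alpha_k\sum_{j=1}^M\sigma_j(w_k)T_jw_k$.

**Step 3.** Select $z_k\in\partial_2f(y_k,y_k)$, and set $x_{k+1}=y_k-\mu\beta_kz_k$.

---

By (A2), and by (A3) with $x=y$, the set $\partial_2f(x,x)$ has exactly one element, which we call $Gx$. Thus $G$ is $L$-Lipschitz and $z_k=Gy_k$. Since $f(x,y)\ge\langle Gx,y-x\rangle$, condition (A1) gives

$$\langle Gx-Gy,x-y\rangle\ge-f(x,y)-f(y,x)\ge\delta\|x-y\|^2. \tag{3.1}$$

The first lemma is classical. Existence and uniqueness are quoted from the literature in [11]; we include a proof to keep the argument self-contained.

**Lemma 3.1.** *Under (A1)–(A4), problem (1.1) has a unique solution $q$, and*

$$\langle Gq,p-q\rangle\ge0,\quad\forall p\in C. \tag{3.2}$$

*Proof.* We have $C=\bigcap_{j}\bigcap_{x\in H}\{p:\|T_jx-p\|\le\|x-p\|\}$. One inclusion is quasi-nonexpansiveness, and the other follows by taking $x=p$. Each set in this intersection is a closed half-space or $H$, so $C$ is closed and convex.

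Put $s=\delta/L^2$. By (3.1) and the Lipschitz property,

$$\|(x-sGx)-(y-sGy)\|^2\le(1-\delta^2/L^2)\|x-y\|^2.$$

Hence $P_C(I-sG)$ is a contraction. Its fixed point $q\in C$ satisfies (3.2), and it solves (1.1) because $f(q,p)\ge\langle Gq,p-q\rangle$. Any solution $q'$ satisfies $0\le f(q,q')+f(q',q)\le-\delta\|q-q'\|^2$, so $q'=q$. □

For $y\in C$, (3.1) and (3.2) give $\langle Gy,y-q\rangle\ge\delta\|y-q\|^2$. The key lemma extends half of this bound to infeasible points, at the cost of a penalty.

**Lemma 3.2** (Penalty inequality). *Assume (A1)–(A4), and let $q$ solve (1.1). For every $\eta>0$ there is an integer $N\ge1$ such that*

$$2\langle Gy,y-q\rangle\ge\delta\|y-q\|^2-Nr(w)^2-\eta \tag{3.3}$$

*for all $w,y\in H$ with $\|y-w\|\le r(w)$.*

*Proof.* Suppose that this fails for some $\eta>0$. For every $n\ge1$ there is then a pair $(w,y)=(a_n,b_n)$ with $\|b_n-a_n\|\le r(a_n)$ that violates (3.3) for $N=n$. By (3.1), applied to $b_n$ and $q$,

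$$\delta\|b_n-q\|^2+n\,r(a_n)^2+\eta<2\langle Gq,q-b_n\rangle. \tag{3.4}$$

We use the three terms on the left in turn. The first gives $\|b_n-q\|\le2\|Gq\|/\delta$, by the Cauchy–Schwarz inequality. The right side is therefore bounded, so the second gives $r(a_n)\to0$. Along a subsequence, $b_n\rightharpoonup p$ for some $p$. Then also $a_n\rightharpoonup p$, and $p\in C$ by demiclosedness. The third term now gives $\eta\le2\langle Gq,q-p\rangle$, contradicting (3.2). □

We can now prove [11, Theorem 3.4].

**Theorem 3.3.** *Under (A1)–(A5), every sequence $\{x_k\}$ generated by Algorithm 1 converges strongly to the unique solution $q$ of (1.1).*

*Proof.* Put $t_k=\mu\beta_k$ and $c=\lambda\inf_k\alpha_k(1-\alpha_k)>0$. The point $y_k$ is the convex combination, with weights $\sigma_j(w_k)$, of the points $(1-\alpha_k)w_k+\alpha_kT_jw_k$. In particular, $\|y_k-w_k\|\le r(w_k)$. Convexity of $\|\cdot\|^2$, identity (2.1), quasi-nonexpansiveness and (A5) give the standard estimate

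$$\begin{aligned}
\|y_k-q\|^2&\le\|w_k-q\|^2-\alpha_k(1-\alpha_k)\sum_{j=1}^M\sigma_j(w_k)\|T_jw_k-w_k\|^2\\
&\le\|w_k-q\|^2-c\,r(w_k)^2.
\end{aligned} \tag{3.5}$$

Fix $\eta>0$ and take $N$ from Lemma 3.2. Since $t_k\to0$ and $\varepsilon_k/t_k\to0$, comparison of coefficients shows that, for all $k$ from some index $k_0$ on,

$$t_k\|Gy_k\|^2\le2L^2t_k\|y_k-q\|^2+2t_k\|Gq\|^2\le\tfrac\delta2\|y_k-q\|^2+\eta, \tag{3.6}$$

$$0<Nt_k\le c\left(1-\tfrac\delta2t_k\right), \tag{3.7}$$

$$\|w_k-q\|^2\le(1+\varepsilon_k)\|x_k-q\|^2+\varepsilon_k+\varepsilon_k^2\le\left(1+\tfrac\delta4t_k\right)\|x_k-q\|^2+\eta t_k. \tag{3.8}$$

The first inequality in (3.8) uses $\|w_k-x_k\|\le\varepsilon_k$ and $2\|x_k-q\|\le\|x_k-q\|^2+1$. For $k\ge k_0$ we obtain

$$\begin{aligned}
\|x_{k+1}-q\|^2&=\|y_k-q\|^2-2t_k\langle Gy_k,y_k-q\rangle+t_k^2\|Gy_k\|^2\\
&\le\left(1-\tfrac\delta2t_k\right)\|y_k-q\|^2+Nt_k\,r(w_k)^2+2\eta t_k&&\text{by (3.3), (3.6)}\\
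&\le\left(1-\tfrac\delta2t_k\right)\|w_k-q\|^2+2\eta t_k&&\text{by (3.5), (3.7)}\\
&\le\left(1-\tfrac\delta4t_k\right)\|x_k-q\|^2+3\eta t_k&&\text{by (3.8).}
\end{aligned}$$

Subtracting $12\eta/\delta$ and iterating gives

$$\|x_{k+1}-q\|^2-\frac{12\eta}\delta\le\left(\|x_{k_0}-q\|^2-\frac{12\eta}\delta\right)\prod_{i=k_0}^k\left(1-\tfrac\delta4t_i\right).$$

The factors lie in $(0,1)$ by (3.7), and their product tends to zero because $\sum_it_i=\infty$. Thus $\limsup_k\|x_k-q\|^2\le12\eta/\delta$. Since $\eta>0$ was arbitrary, $x_k\to q$. □

**Remark 3.4.** Estimates (3.2) and (3.5) also appear in [11]. The table shows what becomes of the other parts of that proof.

| Ingredient in [11] | In the present proof |
|---|---|
| Boundedness of $x_k,w_k,y_k,z_k$ | Not needed, since (3.3) is global |
| Two cases and Maingé's lemma | Not needed |
| Vanishing of $T_jw_k-w_k$, $y_k-w_k$, $x_{k+1}-y_k$ and $x_{k+1}-x_k$ | Not needed |
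| Weak cluster points of the iterates, in each case | One weak limit, in Lemma 3.2 |
| A recursion lemma of Xu's type | A product tending to zero |

Using a lemma from [10] or [14] would replace the second and fifth rows by a citation and merge the two cases. The work in the other three rows would remain.

**Remark 3.5.** The proof does not use the upper bound on $\mu$, and it uses Step 1 only through $\|w_k-x_k\|\le\varepsilon_k$. Also, (3.5) holds with $c_k=\lambda\alpha_k(1-\alpha_k)$ in place of $c$, and the corresponding version of (3.7) holds for large $k$ whenever $t_k/c_k\to0$. Hence, under (A1)–(A5), Steps 2 and 3 give $x_k\to q$ for every $\mu>0$ and all $\alpha_k,\beta_k\in(0,1)$ and $w_k\in H$ satisfying

$$\sum_k\beta_k=\infty,\qquad\frac{\beta_k}{\alpha_k(1-\alpha_k)}\to0,\qquad\frac{\|w_k-x_k\|}{\beta_k}\to0.$$

## 4. Conclusion

Under the original assumptions of [11], strong convergence of the IDSA follows from one penalty inequality and one linear recursion. Demiclosedness and weak compactness enter only through the existence of $N$ in Lemma 3.2. The argument does not bound $N$ in terms of $\eta$, so it gives no explicit rate by itself. Whenever such a bound is available, (3.6)–(3.8) determine $k_0$, and the last display in the proof of Theorem 3.3 becomes an explicit error estimate.
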